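\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal deterministic drifts: a pathwise approach]{Optimal deterministic drifts for a linear SDE with multiplicative noise: a pathwise approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the best deterministic substitute $u\in L^1(0,T)$ for the random drift $z$ in the scalar equation $dX=(aX+z)\,dt+X\,dW$. Under moment, smoothness and growth assumptions, Ascione and D'Onofrio proved that every minimizer of an integral cost of the error solves an Euler--Lagrange equation, and that the converse holds for convex costs. We give a short proof of this result. Adding $\pm1$ to the control on $[s,s+\varepsilon]$ yields the equation at the prescribed time $s$ by one application of dominated convergence, and the same dominating function gives the converse. The running cost needs only one derivative, provided that it and this derivative grow with an exponent smaller than the integrability exponent of $z$.
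\end{abstract}

\maketitle

\section{Introduction}

Necessary conditions in optimal control are found by perturbing an optimal control and computing the change of the cost to first order. Two perturbations are customary. A needle variation replaces the control by a constant on a short interval, while a weak variation adds a small multiple of a fixed function. Both are used for stochastic differential equations (SDEs), usually together with moment estimates for the perturbed state (see \cite{YZ}). For deterministic controls of stochastic systems, we refer to Bonalli, Lew and Pavone \cite{BLP} for the first method and to Stannat and Wessels \cite{SW} for the second.

Our subject is the linear equation
\begin{equation}\label{eq:SDE}
\begin{cases}
dX(t)=[a(t)X(t)+z(t)]\,dt+X(t)\,dW(t), & t\in[0,T],\\
X(0)=X_0,
\end{cases}
\end{equation}
in which $z$ is a stochastic process. Let $X_u$ be the solution obtained when a deterministic $u\in L^1(0,T)$ takes the place of $z$. The problem is to minimize
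\begin{equation}\label{eq:J}
J[u]=\E\int_0^T F(t,\xi_u(t))\,dt,\qquad \xi_u=X-X_u.
\end{equation}

The version with additive noise was treated in \cite{ADKP}. For \eqref{eq:SDE}, the main result of Ascione and D'Onofrio \cite{AD} is that a minimizer solves an Euler--Lagrange equation at every time, and that for convex $F(t,\cdot)$ every solution is a minimizer \cite[Theorems 3.2 and 4.1]{AD}. Their hypotheses are recalled in Remark \ref{rmk:hyp}. Their proof of necessity makes a needle variation at a Lebesgue point, expands $F$ to second order, and treats three resulting terms with moment bounds for SDEs. A separate continuity argument then passes from almost every time to every time. They also point out that the same arguments give the G\^ateaux derivative of $J$ \cite[Remark 3.3]{AD}. To recover the equation from that derivative, one still has to exchange two time integrals, remove the test function and prove continuity.

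We use instead the variation
\[
u_\varepsilon=\overline u\pm\one_{[s,s+\varepsilon]}
\]
of a minimizer $\overline u$. Since the constant is added to $\overline u$, the change of the state does not involve $\overline u$ at all. On each path it has a right derivative at $\varepsilon=0$, for every $s<T$. Moreover, the integrand of $J$ is Lipschitz in $u$ on bounded sets, with an integrable Lipschitz constant. The chain rule and dominated convergence therefore give the equation at $s$. Lebesgue points, the second order expansion, moment bounds for SDEs and the continuity argument all drop out. Besides the explicit solution of \eqref{eq:SDE}, the only fact needed about Brownian motion is that its maximum has exponential moments.

The ingredients have precedents. Baras, Elliott and Kohlmann \cite{BEK} use stochastic flows to compute the effect of a needle variation on the cost, and then differentiate. Additive perturbations by multiples of $\one_{[s,s+\varepsilon]}$ appear in the work of Baghery and {\O}ksendal \cite{BO}, who differentiate first in the amplitude and then in the width; here the amplitude stays fixed and there is only one limit. Regarding $\omega$ as a parameter of a deterministic system is the viewpoint of average cost control \cite{BK}. Our contribution is the resulting proof of the theorem of \cite{AD}, which also works under weaker assumptions.

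Section \ref{sec:setting} contains the setting and the only estimate we need. Necessity is proved in Section \ref{sec:nec}. Section \ref{sec:suff} proves sufficiency for convex costs and uniqueness for strictly convex ones, which completes the main result. Section \ref{sec:pen} is a supplement: for non-negative costs, the same estimate shortens the convergence proofs for the penalized problems of \cite{AD}.

\section{The linear equation and the approximation problem}\label{sec:setting}

\subsection{The linear equation}
Let $W$ be an $\cF_t$-Brownian motion on a filtered probability space $(\Omega,\cF,\bP,\cF_t)$, with the filtration completed. Fix $T>0$, $a\in L^\infty(0,T)$ and an $\cF_0$-measurable $X_0$. We write $\|\cdot\|_1$ for the norm of $L^1(0,T)$. The process $z$ is jointly measurable and adapted, and we assume:
\begin{itemize}
\item[(A1)] $\int_0^T\E[|z(t)|^p]^{1/p}\,dt<\infty$ for some $p\ge1$.
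\end{itemize}
By Minkowski's integral inequality, $\|z\|_1\in L^p(\Omega)$. After discarding a null set, every path of $z$ is integrable and every path of $W$ is continuous. Put
\[
A(t)=\int_0^ta(s)\,ds,\qquad G(t)=e^{W(t)-t/2},\qquad \Phi(t)=e^{A(t)}G(t).
\]
We recall the classical variation of constants formula.

\begin{prop}\label{prop:sol}
Under {\rm (A1)}, the unique continuous adapted solution of \eqref{eq:SDE} is
\[
X(t)=\Phi(t)\left(X_0+\int_0^t\frac{z(s)}{\Phi(s)}\,ds\right).
\]
The same holds with any $u\in L^1(0,T)$ in place of $z$.
\end{prop}

\begin{proof}
It\^o's formula gives $d\Phi=\Phi\,(a\,dt+dW)$ and $d(1/\Phi)=(1/\Phi)((1-a)\,dt-dW)$. By the first identity and the product rule, the displayed process is a solution. By the second, any solution satisfies $d(X/\Phi)=(z/\Phi)\,dt$.
\end{proof}

Consequently, on each path,
\begin{equation}\label{eq:xi}
\xi_u(t)=\int_0^TK(t,s)\,(z(s)-u(s))\,ds,\qquad K(t,s)=\frac{\Phi(t)}{\Phi(s)}\,\one_{\{s<t\}}.
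\end{equation}

\subsection{The approximation problem}
Our assumptions on the running cost $F:[0,T]\times\R\to\R$ in \eqref{eq:J} are the following.
\begin{itemize}
\item[(A2)] $F(t,\xi)$ is measurable in $t$ and differentiable in $\xi$, with derivative $F_\xi$.
\item[(A3)] For some $\alpha\in(0,p)$ and some non-negative $L\in L^1(0,T)$,
\[
|F(t,\xi)|+|F_\xi(t,\xi)|\le L(t)(1+|\xi|^\alpha),\qquad t\in[0,T],\ \xi\in\R.
\]
\end{itemize}
By (A2), both $F$ and $F_\xi$ are jointly measurable.

\begin{rmk}\label{rmk:hyp}
Hypotheses (H1)--(H4) of \cite{AD} imply (A1)--(A3). Indeed, (H1) asks that $t\mapsto\E[|z(t)|^p]^{1/p}$ belong to $L^2(0,T)\subset L^1(0,T)$ for some $p\ge2$. Next, (H2) asks that $F\ge0$, and (H3) that $F_\xi$ and $F_{\xi\xi}$ exist and be jointly continuous. Finally, (H4) is (A3) with $|F_{\xi\xi}|$ added on the left.
\end{rmk}

\begin{lem}\label{lem:dom}
Assume {\rm (A1)--(A3)} and let $\rho>0$. There is a process $D\ge0$ with $\E\int_0^TD(t)\,dt<\infty$ such that, on each path, for all $s,t\in[0,T]$ and all $u,v$ with $\|u\|_1,\|v\|_1\le\rho$,
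\begin{align}
|F(t,\xi_u(t))|+|F_\xi(t,\xi_u(t))|\,K(t,s)&\le D(t),\label{eq:bound}\\
|F(t,\xi_v(t))-F(t,\xi_u(t))|&\le D(t)\,\|v-u\|_1.\label{eq:lip}
\end{align}
\end{lem}

\begin{proof}
Set
\[
M=\exp\Big(\|a\|_1+\tfrac T2+2\max_{[0,T]}|W|\Big),\qquad R=\|z\|_1+\rho,\qquad D(t)=L(t)\,M\,\big(1+(MR)^\alpha\big).
\]
By the reflection principle, $\max_{[0,T]}W$ and $\max_{[0,T]}(-W)$ have the law of $|W(T)|$, so $M$ has moments of all orders. Since $R^\alpha\in L^{p/\alpha}(\Omega)$ and $p/\alpha>1$, H\"older's inequality shows that $D$ is integrable.

We have $0\le K\le M$. Hence, by \eqref{eq:xi}, the points $\xi_u(t)$ and $\xi_v(t)$ lie in $[-MR,MR]$, at distance at most $M\|v-u\|_1$. On this interval $|F(t,\cdot)|+|F_\xi(t,\cdot)|\le D(t)/M$ by (A3). This gives \eqref{eq:bound}, because $M\ge1$, and it gives \eqref{eq:lip} by the mean value theorem.
\end{proof}

By \eqref{eq:bound}, $J$ is finite on $L^1(0,T)$, and the integral
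\begin{equation}\label{eq:q}
q_u(s)=\E\int_0^TF_\xi(t,\xi_u(t))\,K(t,s)\,dt
\end{equation}
converges absolutely for every $u\in L^1(0,T)$ and every $s\in[0,T]$.

\section{Necessary conditions for optimality}\label{sec:nec}

The following statement contains \cite[Theorem 3.2]{AD}.

\begin{thm}\label{thm:nec}
Assume {\rm (A1)--(A3)}. If $\overline u$ is a global or local minimizer of $J$ in $L^1(0,T)$, then
\begin{equation}\label{eq:EL}
\int_s^T\E\left[F_\xi(t,\xi_{\overline u}(t))\,\frac{G(t)}{G(s)}\,e^{A(t)-A(s)}\right]dt=0\qquad\text{for every } s\in[0,T].
\end{equation}
\end{thm}

\begin{proof}
The left-hand side is $q_{\overline u}(s)$, and it vanishes for $s=T$. Fix $s\in[0,T)$ and $c\in\{-1,1\}$. For $0\le\varepsilon<T-s$ let $u_\varepsilon=\overline u+c\,\one_{[s,s+\varepsilon]}$. Then $\|u_\varepsilon-\overline u\|_1=\varepsilon$ and, by \eqref{eq:xi},
\[
\xi_{u_\varepsilon}(t)=\xi_{\overline u}(t)-c\int_s^{s+\varepsilon}K(t,r)\,dr.
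\]
Since $K(t,\cdot)$ is right-continuous, this expression has right derivative $-cK(t,s)$ at $\varepsilon=0$. By the chain rule, for every $t$ and on every path,
\[
\lim_{\varepsilon\downarrow0}\frac{F(t,\xi_{u_\varepsilon}(t))-F(t,\xi_{\overline u}(t))}{\varepsilon}=-c\,F_\xi(t,\xi_{\overline u}(t))\,K(t,s).
\]
By \eqref{eq:lip} with $\rho=\|\overline u\|_1+T$, the quotients are at most $D(t)$ in absolute value. Minimality and dominated convergence on $[0,T]\times\Omega$ give
\[
0\le\lim_{\varepsilon\downarrow0}\frac{J[u_\varepsilon]-J[\overline u]}{\varepsilon}=-c\,q_{\overline u}(s).
\]
This holds for both signs of $c$, so $q_{\overline u}(s)=0$.
\end{proof}

\section{Sufficient conditions for optimality}\label{sec:suff}

We turn to the converse and to uniqueness \cite[Theorem 4.1 and Corollary 4.4]{AD}. As in \cite{AD}, the starting point is that a convex function lies above its tangents. The required integrability is already contained in Lemma \ref{lem:dom}.

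\begin{thm}\label{thm:suff}
Assume {\rm (A1)--(A3)}, and let $F(t,\cdot)$ be convex for every $t$. If $\overline u\in L^1(0,T)$ solves \eqref{eq:EL}, then $\overline u$ is a global minimizer of $J$. If, in addition, every $F(t,\cdot)$ is strictly convex, then $\overline u$ is the only global minimizer and the only solution of \eqref{eq:EL}.
\end{thm}

\begin{proof}
Let $u\in L^1(0,T)$. By convexity and \eqref{eq:xi},
\begin{equation}\label{eq:tangent}
F(t,\xi_u(t))-F(t,\xi_{\overline u}(t))\ge\int_0^TF_\xi(t,\xi_{\overline u}(t))\,K(t,s)\,(\overline u(s)-u(s))\,ds.
\end{equation}
By \eqref{eq:bound}, the integrand is dominated by $D(t)|\overline u(s)-u(s)|$, which is integrable in $(s,t,\omega)$. Fubini's theorem therefore yields
\[
J[u]-J[\overline u]\ge\int_0^Tq_{\overline u}(s)\,(\overline u(s)-u(s))\,ds=0.
\]

Suppose now that the convexity is strict and that $J[u]=J[\overline u]$. Then \eqref{eq:tangent} is an equality for almost every $(t,\omega)$, which forces $\xi_u(t)=\xi_{\overline u}(t)$ there. Hence, on some path, $\int_0^t(\overline u(s)-u(s))\Phi(s)^{-1}ds$ vanishes for almost every $t$, and so for all $t$. Differentiating gives $u=\overline u$ almost everywhere. Finally, any solution of \eqref{eq:EL} is a global minimizer, and thus equals $\overline u$.
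\end{proof}

\begin{rmk}
Under (A1), both theorems apply to $F(t,\xi)=|\xi|^r/r$ whenever $1<r<p$: take $\alpha=r$ and $L=2$. For $r<2$ this cost has no second derivative at $0$, so it falls outside the hypotheses of \cite{AD}.
\end{rmk}

\section{Minimizing families}\label{sec:pen}

The theorems above do not assert that $J$ has a minimizer. Following \cite{AD}, we consider for $\delta>0$ the penalized functional
\[
J_\delta[u]=J[u]+\delta P[u],\qquad P[u]=\int_0^T\Psi(|u(t)|)\,dt,
\]
where $\Psi:[0,\infty)\to[0,\infty)$ is convex and non-decreasing, and $\Psi(x)/x\to\infty$ as $x\to\infty$.

We use the Dunford--Pettis theorem in its sequential form (\cite[Theorem 4.30]{Brezis}, combined with the Eberlein--\v Smulian theorem). It says that a weakly convergent sequence in $L^1(0,T)$ is bounded and uniformly integrable, and that a bounded, uniformly integrable sequence has a weakly convergent subsequence. The next lemma is of a kind familiar for control-affine systems; compare the existence proof in \cite{ALS}.

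\begin{lem}\label{lem:weak}
Assume {\rm (A1)--(A3)}. If $u_n\rightharpoonup u$ in $L^1(0,T)$, then almost surely $X_{u_n}\to X_u$ uniformly on $[0,T]$, and $J[u_n]\to J[u]$.
\end{lem}

\begin{proof}
Fix a path. By Proposition \ref{prop:sol}, $X_{u_n}-X_u=\Phi h_n$, where $h_n(t)=\int_0^t(u_n(s)-u(s))\Phi(s)^{-1}ds$. Both $\Phi$ and $1/\Phi$ are bounded on $[0,T]$. Thus the $h_n$ tend to $0$ pointwise by weak convergence, and they are equicontinuous by uniform integrability. It follows that $\Phi h_n\to0$ uniformly. The last claim follows from \eqref{eq:bound} and dominated convergence.
\end{proof}

What remains is the direct method and the usual comparison argument of Tikhonov regularization, both as in \cite[Section 5]{AD}.

\begin{thm}\label{thm:pen}
Assume {\rm (A1)--(A3)} and $F\ge0$, and let $\Psi$ be as above.
\begin{itemize}
\item[(i)] Each $J_\delta$ has a minimizer $u_\delta\in L^1(0,T)$. For any choice of these minimizers, $J[u_\delta]\to\inf J$ as $\delta\downarrow0$.
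\item[(ii)] Suppose that $J$ has a unique global minimizer $\overline u$ and that $P[\overline u]<\infty$. Then, for every sequence $\delta_n\downarrow0$, we have $u_{\delta_n}\rightharpoonup\overline u$ in $L^1(0,T)$, and almost surely $X_{u_{\delta_n}}\to X_{\overline u}$ uniformly on $[0,T]$.
\end{itemize}
\end{thm}

\begin{proof}
The sets $\{P\le C\}$ are convex, and closed by Fatou's lemma. Hence they are weakly closed, that is, $P$ is weakly lower semicontinuous. They are bounded and uniformly integrable because $\Psi$ is superlinear, so they are weakly sequentially compact.

(i) Since $J\ge0$ and $J_\delta[0]<\infty$, a minimizing sequence for $J_\delta$ eventually lies in one of these sets. The weak limit of a subsequence is a minimizer, by Lemma \ref{lem:weak} and the semicontinuity of $P$. For every bounded $v$ we have $J[u_\delta]\le J[v]+\delta P[v]$, whence $\limsup_{\delta\downarrow0}J[u_\delta]\le J[v]$. Bounded functions are dense in $L^1(0,T)$ and $J$ is continuous by Lemma \ref{lem:weak}, so $J[u_\delta]\to\inf J$.

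(ii) From $J_\delta[u_\delta]\le J_\delta[\overline u]$ and $J[\overline u]\le J[u_\delta]$ we get $P[u_\delta]\le P[\overline u]$. Every subsequence of $(u_{\delta_n})$ therefore has a further subsequence that converges weakly. Its limit minimizes $J$, by (i) and Lemma \ref{lem:weak}, and so equals $\overline u$. Hence $u_{\delta_n}\rightharpoonup\overline u$, and Lemma \ref{lem:weak} gives the convergence of the paths.
\end{proof}

\begin{rmk}
In \cite[Theorem 5.15]{AD} the cost is strictly convex, $\Psi(x)=x^r$ with $r>2\sqrt2$, and a minimizer $\overline u\in L^r(0,T)$ is assumed to exist. Convergence in distribution in $C([0,T])$ along some sequence $\delta_n$ is then obtained from a tightness estimate. That minimizer is unique by Theorems \ref{thm:nec} and \ref{thm:suff}. So Theorem \ref{thm:pen}(ii) recovers the result, with almost sure convergence and for every $r>1$.
\end{rmk}

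\end{document}
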